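# The smoothing dichotomy in random-design regression: a proof by sorting

Claude

*Autonomous unpublished manuscript*

We give a short proof of the smoothing dichotomy of Csörgő and Mielniczuk for the Nadaraya–Watson estimator, including its borderline and short-range cases. The design points are independent and identically distributed, and the errors are functions of these points and of an independent stationary Gaussian sequence. The covariance and bandwidth conditions are the original ones, and the smoothness conditions are the same or weaker. Rearranging the latent Gaussian variables into the order of an auxiliary independent sample leaves the law of the estimator unchanged. Up to a negligible remainder, the estimation error then splits into two exactly independent terms: a kernel average of independent errors and a sample mean of the dependent ones. No conditional or martingale central limit theorem and no ergodic theorem is needed.

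*Keywords:* coupling; kernel estimators; long-range dependence; random design; ranks; smoothing dichotomy

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with a common Lebesgue density $f$. Independently of them, let $\{Z_i\}_{i=1}^\infty$ be a stationary Gaussian sequence with standard normal marginals, and write $(Z,X)$ for $(Z_1,X_1)$. One observes the pairs $(Y_i,X_i)$, where

$$Y_i=g(X_i)+G(Z_i,X_i),\qquad i=1,\dots,n, \tag{1.1}$$

and the Borel function $G$ satisfies $E\{G(Z,X)\mid X\}=0$ almost surely, so that $g$ is the regression function. Long-range dependence enters through the covariances $r(i)=E(Z_1Z_{i+1})$, by the assumption that

$$r(i)=i^{-\alpha}L(i),\qquad i\ge1, \tag{1.2}$$

with $0<\alpha<1$ and with $L$ slowly varying and eventually positive.

Csörgő and Mielniczuk (1999) found that the kernel estimator of $g$, evaluated at finitely many points, has two kinds of limit in this model. Under local regularity conditions, large bandwidths give a fixed vector times a single Hermite variable. Small bandwidths give the independent normal coordinates familiar from independent errors (Schuster 1972). At the boundary the two limit laws are convolved. Csörgő and Mielniczuk (2000) obtained analogues for latent moving averages. Martingale methods, which also reach dependent designs, were developed by Mielniczuk and Wu (2004) and Kulik and Lorek (2011).

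Our proof rests on a symmetry. The design is exchangeable and the estimator ignores the order of the observations, so we may permute $Z_1,\dots,Z_n$ in any way that does not look at the design. Take independent standard normal variables $\zeta_1,\dots,\zeta_n$, and arrange the $Z_i$ in the same order as the $\zeta_i$. The two samples have nearly the same empirical distribution, so the rearranged variables $Z_i^*$ are close to the $\zeta_i$. To see the effect, suppose that $G(z,x)=z$ and let $K_1,\dots,K_n$ be the kernel weights, scaled to have mean one. Then

$$\sum_{i=1}^nK_iZ_i^*=\sum_{i=1}^nK_i\zeta_i+\sum_{i=1}^nZ_i+\Big\{\sum_{i=1}^n(K_i-1)(Z_i^*-\zeta_i)-\sum_{i=1}^n\zeta_i\Big\}.$$

Since $E(K_1^2)\to\infty$, the term in braces has variance of smaller order than the first sum on the right. That sum has independent and identically distributed terms, and it is independent of the second sum. Whichever of the two is larger determines the limit, and a convolution appears when they are of the same size.

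The comparison through the ranks of an auxiliary sample is adapted from Hájek (1961), who used it for permutation statistics. Mean-square couplings of an empirical law with its limit are also standard in bootstrap theory (Bickel and Freedman 1981). In long-memory regression, Bryk and Mielniczuk (2008) used random permutations for another purpose, that of randomizing a fixed design. We are not aware of an earlier proof of the dichotomy by such a coupling.

We prove Theorems 1, 2, 3 and 2\* of Csörgő and Mielniczuk (1999), that is, all their theorems for independent designs, and we keep their numbering. Their supplementary Theorem 1\* concerns weakly dependent designs and is not treated here. Section 2 contains the statements, Section 3 compares the methods, and Section 4 gives the proofs.

## 2. Results and discussion

For a univariate kernel $K_0$ put $K(u)=K_0(u_1)\cdots K_0(u_d)$. For non-random positive bandwidths $b=b_n\to0$, the Nadaraya–Watson estimator is

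$$\hat g_n(x)=\sum_{i=1}^nK\Big(\frac{x-X_i}{b}\Big)Y_i\Big/\sum_{i=1}^nK\Big(\frac{x-X_i}{b}\Big), \tag{2.1}$$

with $0/0=0$. Fix distinct points $x_1,\dots,x_l\in\mathbb R^d$, and let $\hat{\mathbf g}_n$ and $\mathbf g$ be the vectors of the values of $\hat g_n$ and $g$ at these points.

Write $\|h\|^2=E\{h^2(Z)\}$, let $\mathcal L^2$ be the corresponding Hilbert space, and set

$$G_x=G(\cdot,x),\qquad M_n(h)=\frac1n\sum_{i=1}^nh(Z_i).$$

With $H_k$ the monic Hermite polynomial of degree $k$, put $c_k(x)=E\{G_x(Z)H_k(Z)\}$. Let $m$ be the least $k\ge1$ for which one of $c_k(x_1),\dots,c_k(x_l)$ is non-zero. The two competing norming sequences are

$$\nu_n=(nb^d)^{1/2},\qquad a_n=\Big\{\frac{(1-m\alpha)(2-m\alpha)}{2\,m!}\,\frac{n^{m\alpha}}{L^m(n)}\Big\}^{1/2}.$$

The second is used only under (1.2) with $m\alpha<1$, and then $a_n\to\infty$.

We need two classical facts about Gaussian sequences, both of which the original proof uses as well. The first is Mehler's formula, $E\{H_p(Z_i)H_q(Z_j)\}=\delta_{pq}\,p!\,r^p(|i-j|)$. If $h\in\mathcal L^2$ is orthogonal to $H_0,\dots,H_{k-1}$, this formula and the Hermite expansion of $h$ give

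$$E\{M_n^2(h)\}\le\|h\|^2\rho_{kn},\qquad \rho_{kn}=\frac1{n^2}\sum_{i,j=1}^n|r(|i-j|)|^k. \tag{2.2}$$

Under (1.2) with $m\alpha<1$, Karamata's theorem yields $\rho_{mn}=O(a_n^{-2})$. Since $r(i)\to0$ and $a_n^2=o(n)$, it follows that $\rho_{m+1,n}=o(a_n^{-2})$.

The second fact is the theorem of Dobrushin and Major (1979) and Taqqu (1979). Under (1.2) with $m\alpha<1$, for every $h\in\mathcal L^2$ orthogonal to $H_0,\dots,H_{m-1}$,

$$a_nM_n(h)\xrightarrow{\mathcal D}E\{h(Z)H_m(Z)\}\,Y_m^*/m!,$$

where $Y_m^*$ is the unit-variance Hermite variable of order $m$. When the coefficient vanishes, this is just (2.2) with $k=m+1$. Taking linear combinations, we obtain under $\mathbb C_4$ below that

$$a_n\big(M_n(G_{x_1}),\dots,M_n(G_{x_l})\big)\xrightarrow{\mathcal D}\mathbf V:=\frac{Y_m^*}{m!}\big(c_m(x_1),\dots,c_m(x_l)\big). \tag{2.3}$$

The regularity conditions follow. Those involving $x$ are required for each $x\in\{x_1,\dots,x_l\}$.

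- $\mathbb C_1$: $K_0$ is a bounded even probability density that vanishes outside $[-1,1]$.
- $\mathbb C_2$: $g$ is of class $C^2$ near $x$.
- $\mathbb C_3$: $f$ is of class $C^1$ near $x$, and $f(x)>0$.
- $\mathbb C_4$: $c_0(x)=0$, $\|G_x\|>0$, and $\|G_s\|$ is bounded for $s$ near $x$.
- $\mathbb C_5$: $c_k(s)=0$ for $1\le k<m$ and all $s$ near $x$, and $\|\gamma_n\|\to0$, where
$$\gamma_n(z)=\int K(u)\{G(z,x+bu)-G(z,x)\}f(x+bu)\,du.$$
- $\mathbb C_*$: as $t\to0$,
$$\|G_{x+t}-G_x\|=O(|t|),\qquad E|G_{x+t}(Z)+G_{x-t}(Z)-2G_x(Z)|=O(|t|^2).$$

Finally, put $\kappa^2=\int K^2(u)\,du$ and $\sigma^2(x)=\kappa^2\|G_x\|^2/f(x)$. Define

$$\mathbf W=\big(\sigma(x_1)N_1,\dots,\sigma(x_l)N_l\big),$$

where $N_1,\dots,N_l$ are standard normal and $N_1,\dots,N_l,Y_m^*$ are independent.

**Theorem 1.** *Assume (1.2) with $m\alpha<1$, and $\mathbb C_1$–$\mathbb C_5$. If $\nu_n/a_n\to\infty$ and $nb^{d+4}=O(1)$, then*
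$$a_n(\hat{\mathbf g}_n-\mathbf g)\xrightarrow{\mathcal D}\mathbf V.$$

**Theorem 2.** *Assume (1.2) with $m\alpha<1$, $\mathbb C_1$–$\mathbb C_4$ and $\mathbb C_*$. If $\nu_n/a_n\to0$, $\nu_n\to\infty$ and $nb^{d+4}\to0$, then*
$$\nu_n(\hat{\mathbf g}_n-\mathbf g)\xrightarrow{\mathcal D}\mathbf W.$$

**Theorem 3.** *Assume (1.2) with $m\alpha<1$, $\mathbb C_1$–$\mathbb C_4$ and $\mathbb C_*$. If $\nu_n/a_n\to\lambda\in(0,\infty)$ and $nb^{d+4}\to0$, then*
$$\nu_n(\hat{\mathbf g}_n-\mathbf g)\xrightarrow{\mathcal D}\mathbf W+\lambda\mathbf V.$$

Conditions $\mathbb C_1$–$\mathbb C_5$ and the restrictions on the bandwidth are those of Csörgő and Mielniczuk (1999). In place of $\mathbb C_3$ and $\mathbb C_*$, their Theorems 2, 3 and 2\* use two stronger conditions. Their $\mathbb C_6$ asks that $f$ be positive at $x$ and twice differentiable near $x$, which implies $\mathbb C_3$.

Their $\mathbb C_7$ asks that $G(z,\cdot)$ be twice differentiable on a ball around $x$ for almost every $z$, with $E\{A^2(Z)\}<\infty$ and $E\{B(Z)\}<\infty$. Here $A(z)$ and $B(z)$ are the suprema over that ball of the sums of the absolute first and second partial derivatives, respectively. By Taylor's formula, the two differences in $\mathbb C_*$ are at most $|t|A(z)$ and $|t|^2B(z)$ in absolute value. Hence $\mathbb C_7$ implies $\mathbb C_*$, and the theorems stated here contain the original ones.

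For short-range dependent errors no comparison of $\nu_n$ with $a_n$ is needed.

**Theorem 2\*.** *Replace (1.2) by $\sum_{i\ge1}|r(i)|^m<\infty$, and assume $\mathbb C_1$–$\mathbb C_4$ and $\mathbb C_*$. If $\nu_n\to\infty$ and $nb^{d+4}\to0$, then*
$$\nu_n(\hat{\mathbf g}_n-\mathbf g)\xrightarrow{\mathcal D}\mathbf W.$$

## 3. Conditioning, martingales and sorting: a comparison

The main work in the dichotomy is to produce the normal component $\mathbf W$ and to show that it is independent of $\mathbf V$. Csörgő and Mielniczuk (1999) hold the latent variables fixed. The summands are then independent, but their laws are random and unequal. This leaves three tasks:

1. finding the limit of a random variance;
2. verifying a random Lindeberg condition;
3. proving that the two components are asymptotically independent.

For the first two, and for the conditional mean, they expand $G$ and $G^2$ pathwise and apply the ergodic theorem to five auxiliary functions at each point and to a truncated envelope. For the third they pass to the limit in conditional characteristic functions.

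Mielniczuk and Wu (2004) and Kulik and Lorek (2011), working with processes generated by independent innovations, isolate a martingale instead. The martingale central limit theorem again requires a limit for random conditional variances and a Lindeberg condition. The martingale and the long-memory term are driven by the same innovations, so a joint limit needs further argument.

After sorting, none of the three tasks arises. The normal component comes from a sum of independent and identically distributed vectors that does not involve $Z_1,\dots,Z_n$. Its covariance is explicit, its Lindeberg sum is bounded by a tail of one fixed integral, and it is independent of the long-memory component for every $n$. The only added ingredient is the coupling (4.2)–(4.3), whose accuracy is checked on indicators of half-lines. A single second-moment bound then controls the remainder in all four theorems.

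We retain two steps from the original paper: centring at the conditional mean, and applying (2.2) to $\gamma_n$. These steps make up its proof of Theorem 1, so the new idea concerns Theorems 2, 3 and 2\*.

Unlike the martingale method, sorting depends on the exchangeability of the design. On the other hand, it asks very little of the latent sequence. In the derivation of the expansion (4.8), the joint law of the $Z_i$ is used only to show that their empirical distribution function converges in probability at each point.

## 4. Proofs

The hypotheses of each theorem include $\mathbb C_1$–$\mathbb C_4$ and imply that $r(i)\to0$ and $\nu_n\to\infty$. We first draw the consequences of these facts alone. Throughout, $n$ is large, $x$ is one of $x_1,\dots,x_l$, and $u$ ranges over $[-1,1]^d$. Dependence on $x$ is often suppressed.

Put $K_i=b^{-d}K\{(x-X_i)/b\}$ and $\hat f_n=n^{-1}\sum_{i=1}^nK_i$. By $\mathbb C_1$ and $\mathbb C_3$,

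$$\begin{aligned}
f_n&:=E(K_1)=\int K(u)f(x+bu)\,du\to f(x),\\
k_n&:=b^dE(K_1^2)=\int K^2(u)f(x+bu)\,du\to\kappa^2f(x).
\end{aligned}$$

As $\operatorname{var}(\hat f_n)\le k_n/\nu_n^2\to0$, we also have

$$\hat f_n\xrightarrow{P}f(x)>0. \tag{4.1}$$

*The sorted sample.* Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables, independent of the design and the latent sequence together. Let $\mathcal F$ be the $\sigma$-algebra generated by all the $Z_i$ and $\zeta_i$. Rank each of the samples $Z_1,\dots,Z_n$ and $\zeta_1,\dots,\zeta_n$, breaking ties by index. Let $Z_i^*=Z_{\pi(i)}$ be the member of the first sample that has the same rank as $\zeta_i$ has in the second. Denote by $g_n^*$ the estimator (2.1) computed from the responses $g(X_i)+G(Z_i^*,X_i)$.

The permutation $\pi$ is $\mathcal F$-measurable. Given $\mathcal F$, the vectors $X_{\pi^{-1}(1)},\dots,X_{\pi^{-1}(n)}$ are therefore independent with density $f$. Thus $\{(Z_k,X_{\pi^{-1}(k)})\}_{k=1}^n$ has the same law as $\{(Z_k,X_k)\}_{k=1}^n$. The former is a reordering of $\{(Z_i^*,X_i)\}_{i=1}^n$, and (2.1) is symmetric in the observations, so

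$$\big(g_n^*(x_1),\dots,g_n^*(x_l)\big)\overset{\mathcal D}{=}\hat{\mathbf g}_n. \tag{4.2}$$

It suffices, then, to prove the theorems for $g_n^*$.

We claim that

$$\delta_n(h):=\Big[\frac1n\sum_{i=1}^nE\{h(Z_i^*)-h(\zeta_i)\}^2\Big]^{1/2}\to0\qquad\text{for every }h\in\mathcal L^2. \tag{4.3}$$

First let $h$ be the indicator of $(-\infty,y]$. The sets $\{i:Z_i^*\le y\}$ and $\{i:\zeta_i\le y\}$ are initial segments of the same ranking, so one contains the other. Consequently,

$$\delta_n^2(h)=E\Big|M_n(h)-\frac1n\sum_{i=1}^nh(\zeta_i)\Big|\le\rho_{1n}^{1/2}+n^{-1/2}\to0,$$

where we centred both averages at $E\{h(Z)\}$ and used (2.2) with $k=1$. Now $\delta_n$ is a seminorm, so (4.3) holds on the linear span of these indicators, which is dense in $\mathcal L^2$. Moreover, $\delta_n(h)\le2\|h\|$ for all $h$, because $\sum_ih^2(Z_i^*)=\sum_ih^2(Z_i)$. Hence $\limsup\delta_n(h)\le2\|h-h_0\|$ for every $h_0$ in the span, and (4.3) follows.

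*The independent term.* Put $U_n(x)=n^{-1}\sum_{i=1}^nK_iG_x(\zeta_i)$. We show that

$$\nu_n\big(U_n(x_1),\dots,U_n(x_l)\big)\xrightarrow{\mathcal D}\big(f(x_1)\sigma(x_1)N_1,\dots,f(x_l)\sigma(x_l)N_l\big). \tag{4.4}$$

The left side is a sum of $n$ independent and identically distributed centred vectors, with coordinates $\nu_n^{-1}K\{(x_j-X_i)/b\}G_{x_j}(\zeta_i)$. The $l$ kernel windows are disjoint for large $n$, so each vector has at most one non-zero coordinate. The covariance matrix of the sum is therefore diagonal, with entries

$$k_n\|G_x\|^2\to f^2(x)\sigma^2(x).$$

For the same reason the Lindeberg sum at level $\varepsilon>0$ splits over the coordinates. The part belonging to $x$ is at most

$$k_n\,E\big[G_x^2(Z)\,I\{|G_x(Z)|\sup K>\varepsilon\nu_n\}\big]\to0.$$

The Lindeberg–Feller theorem for independent vectors gives (4.4).

*The expansion.* Define

$$\begin{aligned}
\psi_t(z)&=g(x+t)-g(x)+G_{x+t}(z)-G_x(z),\\
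e_n(z)&=\int K(u)\psi_{bu}(z)f(x+bu)\,du,
\end{aligned}$$

and $\omega_n=\sup_u\|\psi_{bu}\|$. By $\mathbb C_2$ and $\mathbb C_4$ we have $\omega_n=O(1)$, which also justifies the uses of Fubini's theorem below. We claim that

$$\hat f_n\{g_n^*(x)-g(x)\}=U_n(x)+f_nM_n(G_x)+M_n(e_n)+R_n/\nu_n, \tag{4.5}$$

where

$$E(R_n^2)\le2k_n\{\omega_n^2+\delta_n^2(G_x)\}+b^df_n^2\|G_x\|^2=O(\omega_n^2)+o(1). \tag{4.6}$$

Indeed, the left side of (4.5) equals $U_n(x)+T_n$, with

$$T_n=\frac1n\sum_{i=1}^nK_iD_i(X_i-x),\qquad D_i(t)=\psi_t(Z_i^*)+G_x(Z_i^*)-G_x(\zeta_i).$$

An average over the $Z_i^*$ equals the same average over the $Z_i$. Hence

$$E(T_n\mid\mathcal F)=M_n(e_n)+f_nM_n(G_x)-\frac{f_n}n\sum_{i=1}^nG_x(\zeta_i),$$

and (4.5) holds with

$$R_n=\nu_n\{T_n-E(T_n\mid\mathcal F)\}-\frac{\nu_nf_n}{n}\sum_{i=1}^nG_x(\zeta_i).$$

The two parts of $R_n$ are orthogonal, since the second is $\mathcal F$-measurable. The second has mean square $b^df_n^2\|G_x\|^2$. The summands of $T_n$ are independent given $\mathcal F$, so the mean square of the first part is at most

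$$\begin{aligned}
\frac{b^d}n\sum_{i=1}^nE\{K_i^2D_i^2(X_i-x)\}
&=\int K^2(u)f(x+bu)\,\frac1n\sum_{i=1}^nE\{D_i^2(bu)\}\,du\\
&\le2k_n\{\omega_n^2+\delta_n^2(G_x)\}.
\end{aligned}$$

Together with (4.3), this proves (4.6).

It remains to deal with the bias term $M_n(e_n)$. Since $K$ is even and $f(x+bu)=f(x)+O(b)$ uniformly in $u$, there is a constant $C$ such that

$$\Big|\int K(u)q(bu)f(x+bu)\,du\Big|\le C\int K(u)\big\{|q(bu)+q(-bu)|+b\,|q(bu)|\big\}\,du \tag{4.7}$$

for every function $q$ that is integrable on $[-b,b]^d$.

**Proof of Theorem 1.** Write $e_n=\beta_n+\gamma_n$, where $\gamma_n$ is the function in $\mathbb C_5$ and

$$\beta_n=\int K(u)\{g(x+bu)-g(x)\}f(x+bu)\,du.$$

By (4.7), $\mathbb C_2$ and $nb^{d+4}=O(1)$, we have $\beta_n=O(b^2)=O(1/\nu_n)$.

The function $\gamma_n$ is orthogonal to $H_0$ because $E\{G(Z,X)\mid X\}=0$ and $c_0(x)=0$. For large $n$ it is orthogonal to $H_1,\dots,H_{m-1}$ by $\mathbb C_5$. Therefore (2.2) gives

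$$E\{M_n^2(\gamma_n)\}\le\|\gamma_n\|^2\rho_{mn}=o(a_n^{-2}).$$

By (4.4) and (4.6), both $U_n(x)$ and $R_n/\nu_n$ are $O_P(1/\nu_n)$. As $a_n/\nu_n\to0$, the expansion (4.5) becomes

$$\hat f_n\,a_n\{g_n^*(x)-g(x)\}=f_n\,a_nM_n(G_x)+o_P(1).$$

The theorem follows from (2.3), (4.1) and Slutsky's theorem. $\square$

**Proof of Theorem 2.** Conditions $\mathbb C_2$ and $\mathbb C_*$ give

$$\|\psi_t\|=O(|t|),\qquad E|\psi_t(Z)+\psi_{-t}(Z)|=O(|t|^2).$$

In particular $\omega_n\to0$, so $R_n=o_P(1)$ by (4.6). Applying (4.7) to $q(t)=\psi_t(Z)$ and taking expectations, we obtain

$$E|M_n(e_n)|\le E|e_n(Z)|=O(b^2)=o(1/\nu_n),$$

because $nb^{d+4}\to0$. Thus (4.5) becomes

$$\hat f_n\,\nu_n\{g_n^*(x)-g(x)\}=\nu_nU_n(x)+f_n\,\nu_nM_n(G_x)+o_P(1). \tag{4.8}$$

So far we have used (1.2) only through $r(i)\to0$, and we have not used the ratio $\nu_n/a_n$. Hence (4.8) also holds under the hypotheses of Theorems 2\* and 3.

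In the present case (2.2) gives $\nu_nM_n(G_x)=O_P(\nu_n/a_n)=o_P(1)$. The theorem follows from (4.1) and (4.4). $\square$

**Proof of Theorem 2\*.** Now $\rho_{mn}=O(1/n)$, so $\nu_nM_n(G_x)=O_P(b^{d/2})=o_P(1)$ by (2.2). Again (4.8), (4.1) and (4.4) give the result. $\square$

**Proof of Theorem 3.** The vector on the left of (4.4) is a function of the $\zeta_i$ and $X_i$, while the vector on the left of (2.3) is a function of the $Z_i$ alone. They are independent for every $n$, so they converge jointly to independent limits. Since $\nu_n/a_n\to\lambda$, relations (4.8) and (4.1) give the limit $\mathbf W+\lambda\mathbf V$. $\square$

## References

Bickel, P.J. and Freedman, D.A. (1981) Some asymptotic theory for the bootstrap. *Ann. Statist.*, **9**, 1196–1217.

Bryk, A. and Mielniczuk, J. (2008) Randomized fixed design regression under long-range-dependent errors. *Comm. Statist. Theory Methods*, **37**, 520–531.

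Csörgő, S. and Mielniczuk, J. (1999) Random-design regression under long-range dependent errors. *Bernoulli*, **5**, 209–224.

Csörgő, S. and Mielniczuk, J. (2000) The smoothing dichotomy in random-design regression with long-memory errors based on moving averages. *Statist. Sinica*, **10**, 771–787.

Dobrushin, R.L. and Major, P. (1979) Non-central limit theorems for non-linear functionals of Gaussian fields. *Z. Wahrscheinlichkeitstheorie Verw. Geb.*, **50**, 27–52.

Hájek, J. (1961) Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.*, **32**, 506–523.

Kulik, R. and Lorek, P. (2011) Some results on random design regression with long memory errors and predictors. arXiv:1102.4372.

Mielniczuk, J. and Wu, W.B. (2004) On random-design model with dependent errors. *Statist. Sinica*, **14**, 1105–1126.

Schuster, E.F. (1972) Joint asymptotic distribution of the estimated regression function at a finite number of distinct points. *Ann. Math. Statist.*, **43**, 84–88.

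Taqqu, M.S. (1979) Convergence of integrated processes of arbitrary Hermite rank. *Z. Wahrscheinlichkeitstheorie Verw. Geb.*, **50**, 53–83.
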